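\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Sym}{\mathbb{S}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Exact Identifiability Limits for the Joint Inference of Multiple Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Signals that are stationary on a graph reveal the eigenvectors of its shift operator, but not the eigenvalues. Joint inference methods fill this gap by assuming that several unknown graphs are sparse and similar. We determine when such assumptions identify the graphs. For any number of connected graphs, any pattern of missing edges and shared weights, and generic edge and node weights, we find the exact dimension of the set of shifts that fit both the data and the pattern. The only obstruction to identification is a parameter count. When the pattern is unknown, the same count places the true graphs among finitely many explanations with the fewest distinct weights. We prove uniqueness at both ends of the model. Sparsity alone identifies every connected graph with a connected complement. Similarity alone identifies two complete graphs on $N$ nodes if and only if they share at least $2N-1$ weights, wherever these lie. If the shared weights fill two rows, a polynomial-time method recovers any two 3-connected graphs, with error of order $1/\sqrt n$ from $n$ signals.
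\end{abstract}

\section{Introduction}

In many networks the signals at the nodes can be measured while the edges cannot. Graph stationarity is a flexible way of relating the two. It requires the covariance of the signals to be some polynomial of a matrix representing the graph, called the graph shift operator (GSO)~\cite{marques}. Since the polynomial is unknown, even infinitely many signals determine only the eigenvectors of the GSO. Its eigenvalues must come from structural assumptions.

Navarro \emph{et al.}~\cite{navarro} proposed to obtain them by inferring several related graphs at once, searching for GSOs that are sparse, close to each other, and commute with the covariances. Their noiseless guarantee certifies that a convex relaxation solves this combinatorial search, whose solution is taken to be the truth. This leaves open whether the problem is well posed. Are the graphs that generated the data its most parsimonious explanation? How similar must they be? Can graphs be identifiable together when none is identifiable alone?

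Our goal is to answer these questions for arbitrary connected topologies. An eigenbasis has $\binom N2$ degrees of freedom, so a group of graphs with too many free weights cannot be identified. Our main result is that nothing else can go wrong. The idea is that any spurious solution defines a linear operator that preserves the redundancies among the structural constraints. A symmetry of the eigenvalues shows that this is impossible unless the graphs affected carry no redundancy at all.

\medskip\noindent\textbf{Related work.}
For one graph, Segarra \emph{et al.}~\cite{segarra} gave rank and dual-certificate conditions for recovery from eigenvectors. Like those of~\cite{navarro}, they must be checked on each instance. Later work added hidden nodes to the joint problem~\cite{rey} and proved convergence of a robust program to its population version~\cite{liu}. The joint graphical lasso~\cite{danaher} fixes the map from graph to covariance, so our question does not arise there.

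The closest identifiability result is due to De~Castro, Espinasse, and Rochet~\cite{decastro}. For one matrix with known zeros they noted a necessary counting condition. When the diagonal is known to vanish, they gave sufficient conditions on the topology and a threshold for Erd\H{o}s--R\'enyi graphs. A known diagonal supplies $N$ equations for the $N$ eigenvalues. We treat GSOs with unknown diagonal, such as precision matrices and Laplacians, where sparsity and similarity must supply all the equations. We know of no earlier exact characterization in this setting, even for one graph.

Several tools are borrowed. Stresses play the role they have in generic rigidity~\cite{ght}, and our operator is the classical divided-difference derivative of a matrix function~\cite{bhatia}. Galois symmetry was used in~\cite{emmrich} to show that eigenvectors have no vanishing minors. The appendix uses an argument of Motzkin and Taussky~\cite{motzkin}, Gallai's notion of a module~\cite{gallai}, and the limit that turns Gaudin elements into Jucys--Murphy elements~\cite{afv}.

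\medskip\noindent\textbf{Contributions.}
For generic weights, we establish the following.\\
i) An exact formula for the ambiguity left by any pattern of zeros and shared weights (Theorem~\ref{T:count}).\\
ii) Optimality of the true graphs when the pattern is unknown (Theorem~\ref{T:min}), with uniqueness from sparsity and a sharp threshold for uniqueness from similarity (Theorem~\ref{T:unique}).\\
iii) A polynomial-time method that attains this threshold when two nodes are unchanged (Theorem~\ref{T:alg}).\\
iv) A finite-sample error bound for that method (Theorem~\ref{T:robust}).

\medskip\noindent\textbf{Paper outline.}
Section~\ref{S:problem} states the model. Section~\ref{S:ident} treats exact covariances and Section~\ref{S:robust} treats sample covariances. Examples and open questions follow in Sections~\ref{S:examples} and~\ref{S:concl}. The appendices contain deferred proofs and the extension to combinatorial Laplacians.\footnote{\textbf{Notation:} $\Sym$ is the space of real symmetric $N\times N$ matrices with the trace inner product, and $[K]=\{1,\dots,K\}$. Bold letters denote tuples in $\Sym^K$, and $\bI=(I,\dots,I)$. Tuples commute if they do so componentwise. The canonical vectors are $e_i$, and $1_U$ is the indicator vector of a set $U$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.}

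\subsection{Fundamentals of graph stationarity}

A GSO of a graph $G$ on $[N]$ is a matrix $S\in\Sym$ whose nonzero off-diagonal entries are the edges of $G$. A zero-mean signal is stationary in $S$ if its covariance $C$ is a polynomial in $S$. Suppose that $C$ has simple spectrum, that is, $N$ distinct eigenvalues. By interpolation, $C$ is then a polynomial in $X\in\Sym$ exactly when $X$ commutes with $C$ and has simple spectrum. The signal is stationary in every such $X$.

\section{Problem statement}\label{S:problem}

Consider GSOs $\bS=(S_1,\dots,S_K)$ on $N\ge5$ common nodes, which we call \emph{layers}. A \emph{position} is a pair $(i,j)$ with $i\le j$. A \emph{pattern} prescribes which layers have equal entries at each position and, off the diagonal, which layers have a zero. We identify a pattern with the linear space $\M\subseteq\Sym^K$ of tuples that obey it. The coordinates of $\M$ are the \emph{weights}. Each weight sits at one position and is used by one or more layers. The off-diagonal weights used by layer $k$ define its graph $G_k$.

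\begin{problem}
Recover $\bS$ from covariances $C_1,\dots,C_K$, given that (AS1) each $C_k$ is a polynomial in $S_k$ and has simple spectrum, and (AS2) $\bS$ is a generic element of a pattern $\M$ in which every $G_k$ is connected and no two layers are identical.
\end{problem}

Both assumptions are in force throughout.

\medskip\noindent\textbf{(AS1) Stationarity.}
The polynomials are arbitrary and may differ across layers. Write $S_k=\sum_i\lambda_{ki}P_{ki}$ with $P_{ki}=v_{ki}v_{ki}^\top$. The data determine the spaces
\[
\A_k=\spn\{P_{k1},\dots,P_{kN}\},\qquad \A=\A_1\times\dots\times\A_K .
\]
We call $\bX\in\A$ \emph{feasible} if all its layers have simple spectrum. Stationarity cannot distinguish $S_k$ from $aS_k+bI$ with $a\neq0$, so we say that $\bX$ \emph{recovers} layer $k$ if $X_k$ has this form. Such a matrix determines the edges of $G_k$ and their weights up to scale.

\medskip\noindent\textbf{(AS2) Sparsity and similarity.}
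A pattern records the structure promoted by the $\ell_0$ and $\ell_1$ penalties of~\cite{navarro}. \emph{Generic} means outside a proper algebraic subset of $\M$. Our results therefore hold with probability one whenever the weights have a joint density, which may be supported on positive weights or on positive definite matrices. The topologies are not random.

\section{Identifiability and recovery guarantees}\label{S:ident}

\subsection{Known pattern}

The tuples consistent with the data and the pattern are the feasible elements of $\A\cap\M$. To describe this space, let $\M_Q$ be the projection of $\M$ onto a set of layers $Q\subseteq[K]$. Let $p(Q)$ be the number of weights used by no layer outside $Q$. Let $\tau(Q)$ be the dimension of the space of tuples in $\M_Q$ of the form $(a_kS_k+b_kI)_{k\in Q}$, with $\tau(\emptyset)=0$.

Thus $\tau$ counts the trivial ambiguities. It equals $2$ when the layers in $Q$ are \emph{linked}, meaning connected through shared edge weights and also through shared diagonal weights. The second requirement is a normalization, since it can be met by adding multiples of $I$ to the layers.

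\begin{theorem}\label{T:count}
For every pattern satisfying (AS2),
\begin{equation}\label{E:main}
\dim(\A\cap\M)=\max_{Q\subseteq[K]}\Big\{p(Q)-|Q|\tbinom N2+\tau(Q^c)\Big\}.
\end{equation}
Hence all feasible tuples in $\M$ recover every layer if and only if the maximum is attained at $Q=\emptyset$.
\end{theorem}

The proof rests on three lemmas. Let the weights take complex values. The tuples with simple spectra form a connected set, and continuation along a loop in this set permutes the pairs $(\lambda_{ki},P_{ki})$ within each layer. These permutations form the \emph{monodromy group} $\Gamma$. An algebraic identity among the weights, eigenvalues, and projectors remains true after applying an element of $\Gamma$. The first lemma is proved in the appendix.

\begin{lemma}\label{L:mono}
a) $\Gamma$ acts on each layer as the full symmetric group.\\
b) For a fixed real $u\ne0$, generically $u^\top v_{ki}\ne0$ for all $k,i$.\\
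c) If layer $k$ uses a weight that layer $l$ does not, the elements of $\Gamma$ acting trivially on layer $l$ induce all even permutations of layer $k$.\\
Parts a) and b) hold for every $N$.
\end{lemma}

Let $\M'$ be any pattern, not necessarily satisfying (AS2). The space $\A\cap\M'$ is the kernel of a matrix that depends linearly on $\bS\in\M$. By Cramer's rule, it generically has constant dimension and a basis of polynomial functions of $\bS$, which we call \emph{sections}. There are finitely many patterns, so we may assume this for all of them at once.

Define the space of \emph{stresses} $\Z(\M')=\A^\perp\cap\M'^\perp$. These are the combinations of constraints of $\M'$ that vanish on all of $\A$. Since $\dim\A=KN$,
\begin{equation}\label{E:stress}
\dim\Z(\M')=K\tbinom N2-\dim\M'+\dim(\A\cap\M').
\end{equation}
For $i<j$, let $\bE_{kij}$ have $v_{ki}v_{kj}^\top+v_{kj}v_{ki}^\top$ in layer $k$ and zeros elsewhere. These tuples form an orthogonal basis of $\A^\perp$. Given $\bX\in\A$ with $X_k=\sum_ix_{ki}P_{ki}$, define a self-adjoint operator $\cT_\bX$ that vanishes on $\A$ and satisfies
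\[
\cT_\bX\bE_{kij}=\theta_{kij}\bE_{kij},\qquad
\theta_{kij}=\frac{x_{ki}-x_{kj}}{\lambda_{ki}-\lambda_{kj}} .
\]
We call the $\theta_{kij}$ \emph{slopes}. The slopes of layer $k$ are all equal exactly when $X_k\in\spn\{I,S_k\}$.

\begin{lemma}\label{L:transport}
If $\bX\in\A\cap\M'$, then $\cT_\bX\Z(\M')\subseteq\Z(\M)$.
\end{lemma}
\begin{proof}
Fix $\bE\in\M$. Using sections, choose a smooth curve $\bX(t)\in\M'$ that starts at $\bX$ and commutes with $\bS+t\bE$. Differentiating the commutation relation at $t=0$ gives
\[
(\lambda_{ki}-\lambda_{kj})\,v_{ki}^\top\dot X_kv_{kj}=(x_{ki}-x_{kj})\,v_{ki}^\top E_kv_{kj}.
\]
Thus $\dot\bX-\cT_\bX\bE\in\A$. Since $\dot\bX\in\M'$, every $\bZ\in\Z(\M')$ satisfies $0=\langle\bZ,\dot\bX\rangle=\langle\cT_\bX\bZ,\bE\rangle$. Hence $\cT_\bX\bZ\in\M^\perp$, and it lies in $\A^\perp$ by construction.
\end{proof}

\begin{lemma}\label{L:dich}
If some stress in $\Z(\M)$ is nonzero in layer $k$, then $X_k\in\spn\{I,S_k\}$ for every $\bX\in\A\cap\M$.
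\end{lemma}
\begin{proof}
It suffices to treat a section $\bX$. Since $x_{ki}=\tr(X_kP_{ki})$, its slopes are algebraic functions of the weights, and $\Gamma$ permutes them according to their indices. Equality of slopes, as functions, is thus an equivalence relation on the pairs $\{i,j\}$ of a layer that is invariant under the symmetric group. For $N\ge5$ the action on pairs is primitive. Hence the slopes of each layer are either all equal or all distinct.

Suppose that those of layer $k$ are distinct and that one of them equals a slope of a layer $l\neq k$. This slope is not $\Gamma$-invariant, so the slopes of layer $l$ are distinct as well. One of the two layers uses a weight that the other does not. Lemma~\ref{L:mono}c then gives an element of $\Gamma$ that fixes one of the two equal slopes and changes the other, which is absurd.

Consequently, if $X_k\notin\spn\{I,S_k\}$, then generically every $\theta_{kij}$ is a simple eigenvalue of $\cT_\bX$ on $\A^\perp$. The given stress has a nonzero coefficient on some $\bE_{kij}$. By Lemma~\ref{L:transport}, $\Z(\M)$ is invariant under $\cT_\bX$, so $\bE_{kij}$ is itself a stress. But $\M$ contains a tuple whose $k$-th layer is $uu^\top$ with $u=e_1$. Orthogonality gives $(u^\top v_{ki})(u^\top v_{kj})=0$, contradicting Lemma~\ref{L:mono}b.
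\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:count}]
Fix $Q$, and put $R=Q^c$ and $\A_R=\prod_{k\in R}\A_k$. We have $\dim\M=\dim\M_R+p(Q)$. The stresses of $\M_R$ are the stresses of $\M$ that vanish on $Q$. Applying~\eqref{E:stress} to both patterns and subtracting yields
\begin{align*}
\dim(\A\cap\M)={}&p(Q)-|Q|\tbinom N2+\dim(\A_R\cap\M_R)\\
&+\dim\Z(\M)-\dim\Z(\M_R).
\end{align*}
The second line is nonnegative and $\dim(\A_R\cap\M_R)\ge\tau(R)$. This proves ``$\ge$'' in~\eqref{E:main}.

Now let $R$ be the set of layers in which some stress is nonzero. The second line then vanishes. Lemma~\ref{L:dich}, applied to $\M_R$, gives $\dim(\A_R\cap\M_R)=\tau(R)$, so equality holds.
\end{proof}

For one graph with $z$ non-edges, \eqref{E:main} equals $\max\{2,N-z\}$. For two linked graphs with $z_1$ and $z_2$ non-edges and $s$ shared weights, it equals
\begin{equation}\label{E:two}
\max\{2,\ N+2-s-\min(z_1,z_2),\ 2N-s-z_1-z_2\}.
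\end{equation}
Given connectivity and linking, the locations of the zeros and shared weights are irrelevant. When the criterion of the theorem fails, no method can succeed, because a continuum of inequivalent tuples near $\bS$ has the same pattern and explains the same covariances.

\subsection{Unknown pattern}

Call $\M$ \emph{rigid} if~\eqref{E:main} equals $2$, so that $\A\cap\M=\spn\{\bI,\bS\}$. Let $\nu(\bX)$ be the sum, over all positions, of the number of distinct values among the $K$ entries, with off-diagonal zeros not counted. This is the dimension of the smallest pattern containing $\bX$. We consider
\begin{equation}\label{E:program}
\min_{\bX}\ \nu(\bX)\quad\text{s.\,t.}\quad\bX\text{ is feasible}.
\end{equation}
Like the $\ell_0$ program of~\cite{navarro}, this rewards both zeros and agreements. It has no tuning parameters.

\begin{theorem}\label{T:min}
If $\M$ is rigid, then $\bS$ solves~\eqref{E:program}. Up to the maps $\bX\mapsto a\bX+b\bI$, there are finitely many solutions.
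\end{theorem}
\begin{proof}
Let $\M'$ be any pattern containing a feasible $\bX$. No slope of $\bX$ vanishes, so $\cT_\bX$ is injective on $\A^\perp$. Lemma~\ref{L:transport} gives $\dim\Z(\M')\le\dim\Z(\M)$. By~\eqref{E:stress},
\begin{equation}\label{E:compare}
\dim\M'\ge\dim\M+\dim(\A\cap\M')-2 .
\end{equation}
Since $\A\cap\M'$ contains $\bI$ and $\bX$, we get $\dim\M'\ge\dim\M$. Equality forces $\A\cap\M'=\spn\{\bI,\bX\}$. Each pattern thus contributes at most one solution up to the stated maps.
\end{proof}

Several solutions can occur, as Section~\ref{S:examples} shows. We next exclude this when either sparsity or similarity suffices on its own.

\begin{theorem}\label{T:unique}
a) If $\M$ is rigid, every solution of~\eqref{E:program} recovers each layer whose graph has a connected complement.\\
b) Let $K=2$, let both graphs be complete, and let them share $s$ weights, at least one on the diagonal. Then every feasible pair that agrees in at least $s$ positions recovers both layers if and only if $s\ge2N-1$.
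\end{theorem}
\begin{proof}
We first show that a tie in~\eqref{E:compare} is symmetric. Suppose that $\M$ is rigid, $\M'$ contains a feasible $\bX$, and $\dim\M'=\dim\M$. Then $\dim(\A\cap\M')=2$, so near $(\bS,\bX)$ the commuting pairs in $\M\times\M'$ form a manifold of dimension $\dim\M+2$. The differential of its projection to $\M'$ has as kernel the tuples in $\M$ that commute with $\bX$. This kernel is $\A\cap\M$, of dimension $2$, so the projection is a submersion. Therefore:

\smallskip\noindent
$(\ast)$ \emph{Each of $\M$ and $\M'$ has a nonempty open subset whose elements commute with some tuple with simple spectra in the other.}

\smallskip
For a), let $\M'$ be the smallest pattern containing a solution $\bX$, and let $H$ be the graph of $X_k$. The eigenvectors of $X_k$ have no zero entries by Lemma~\ref{L:mono}b, so $H$ is connected. Write $\Sym_H$ for the symmetric matrices that vanish on the non-edges of $H$. The next claim is proved in the appendix.

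\begin{claim}\label{C:sparse}
Let $G$, its complement, and $H$ be connected. Suppose that each of $\Sym_G$ and $\Sym_H$ has a nonempty open subset whose elements commute with a nonscalar matrix in the other. Then for generic $S\in\Sym_G$, the matrices in $\Sym_{G\cup H}$ that commute with $S$ are spanned by $I$ and $S$.
\end{claim}

By $(\ast)$ the claim applies with $G=G_k$, which proves a).

For b), let $s\ge2N-1$. Then $\M$ is rigid by~\eqref{E:two}. It consists of the pairs whose difference lies in the space $\cL\subseteq\Sym$ of matrices vanishing at the shared positions. Given a feasible $\bX$ with at least $s$ agreements, define $\cL'$ and $\M'$ likewise from its agreements. By~\eqref{E:compare}, $\dim\cL'=\dim\cL$ and $\A\cap\M'=\spn\{\bI,\bX\}$. No nonzero element of this span has a zero layer, so $\A_k\cap\cL'=0$ for $k=1,2$. Similarly, $\A_k\cap\cL=0$. The following is also proved in the appendix.

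\begin{claim}\label{C:dense}
In this situation, $\cL\subseteq\cL'+\A_k$ for $k=1,2$.
\end{claim}

Applied to $S_2-S_1$, the claim shows that $\A\cap\M'$ contains a pair with second layer $S_2$ and a pair with first layer $S_1$. Hence $\bX$ recovers both layers.

Finally, let $s\le2N-2$. Choose $2N-2$ positions that include a diagonal one and an unshared off-diagonal one, and define $\cL'$ and $\M'$ from them. By~\eqref{E:two}, $\M'$ is rigid. As above, no nonzero element of $\cL'$ then commutes with a generic symmetric matrix, so $\A_k\cap\cL'=0$.

The space $\A\cap\M'$ is given by $2N-2$ equations in $2N$ unknowns, so it has a section $\bX\notin\spn\{\bI\}$. Neither layer of $\bX$ is scalar, because $\A_k\cap\cL'=0$. By Lemma~\ref{L:mono}a, one identity $x_{ki}=x_{kj}$ would imply all of them, so $\bX$ is feasible. It cannot recover both layers. Otherwise the ratio of the entries of $S_1$ and $S_2$ would be the same at all chosen off-diagonal positions, which fails generically.
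\end{proof}

A graph with a connected complement has at least $N-1$ non-edges, so its pattern is rigid. For $K=1$, part a) thus says that \emph{the sparsest feasible GSO is the true one whenever the graph and its complement are connected}. This covers every connected graph with maximum degree below $N/2$.

Part b) isolates the benefit of joint inference. Each graph alone leaves all $N$ eigenvalues free. Yet minimizing the number of positions where the two layers differ recovers both, even if they agree on only a fraction of about $4/N$ of the positions.

\subsection{Recovery in polynomial time}

The programs above are combinatorial. We now give a case in which linear algebra suffices. Let $K=2$, and let $T^*$ be the unknown set of nodes whose rows in $S_1$ and $S_2$ coincide. For $T\subseteq[N]$, define
\[
M_T(x,y)=\Big[\sum_ix_iP_{1i}-\sum_iy_iP_{2i}\Big]_T
\]
on the hyperplane $\sum_i(x_i+y_i)=0$, where $[\cdot]_T$ selects rows. Let $\bar\bS=a\bS+b\bI$ be normalized to have total trace zero and unit Frobenius norm.

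\begin{theorem}\label{T:alg}
If $G_1$ and $G_2$ are 3-connected and $|T^*|\ge2$, then:\\
1) for $a\ne b$, $M_{\{a,b\}}$ has a nonzero kernel if and only if $a,b\in T^*$;\\
2) the kernel of $M_{T^*}$ is spanned by the vector of eigenvalues of $\bar\bS$.
\end{theorem}
\begin{proof}
That vector lies in the kernel whenever $T\subseteq T^*$, so only upper bounds are needed. For 1), suppose that $b\notin T^*$ and put $c=b$. For 2), choose an edge $bc$ with $b\in T^*$ and $c\notin T^*$, and a node $a\in T^*\setminus\{b\}$. In both cases put $D=\{b,c\}$. Drop the hyperplane restriction, which adds one dimension to the kernel. It then suffices to show that the kernel of $M_{\{a,b\}}$ has dimension at most $|D|$. By semicontinuity of rank, we may check this at special weights or in a limit.

Some weight in row $c$ is used by only one layer. If it sits on an edge $cv$, then $v\notin D$, and we may assume that it belongs to layer~2. Set all other weights between $D$ and $D^c$ to zero. If it sits on the diagonal, let $[S_1]_{cc}\to\infty$, having first removed all edges at $b$ except $bc$ when $b\ne c$. The projectors of $S_1$ then converge to $e_ce_c^\top$ and those of $S_1$ with node $c$ deleted. Keep the remaining weights generic.

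In both cases 3-connectivity ensures that layer~2 and $G_1-D$ are connected. By Lemma~\ref{L:mono}b, no eigenvector of layer~2 vanishes at $b$. All but $|D|$ eigenvectors of layer~1 vanish on $D$ and are nonzero at $a$.

Take a kernel element $(X_1,X_2)$ whose eigenvalues on the $|D|$ exceptional eigenvectors are zero. Then $X_2e_b=X_1e_b=0$, so $X_2=0$. Next, $X_1e_a=X_2e_a=0$, so $X_1=0$. This proves the bound.
\end{proof}

Testing all pairs finds $T^*$, and one more kernel computation gives both graphs, at a total cost of $O(N^5)$ operations. Two rows contain $2N-1$ positions, so the method attains the threshold of Theorem~\ref{T:unique}b. Outside these rows the graphs may be unrelated. For $K>2$, the method can be applied to every pair of layers that meets its hypotheses.

\section{Robust recovery from finitely many signals}\label{S:robust}

Suppose that we observe $n\ge N$ independent Gaussian signals on each of the two graphs. Form $\hat M_T$ from the eigenprojectors $\hat P_{ki}$ of the sample covariances $\hat C_k$. Let $\hat T$ be the union of the pairs with $\sigma_{\min}(\hat M_{\{a,b\}})\le\eta$. Let $\hat w$ be a unit vector minimizing $\|\hat M_{\hat T}\hat w\|_F$, and let $\hat\bS$ have eigenvalues $\hat w$ and projectors $\hat P_{ki}$.

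Two population quantities govern the error. Let $g$ be the smallest gap between two eigenvalues of $C_k/\|C_k\|$, over $k=1,2$. Let $\sigma$ be the smallest nonzero singular value among $M_{T^*}$ and the maps $M_{\{a,b\}}$ with $\{a,b\}\not\subseteq T^*$.

\begin{theorem}\label{T:robust}
There is an absolute constant $c$ such that the following holds in the setting of Theorem~\ref{T:alg}. If
\[
\epsilon_n:=\frac{cN}{g\sqrt n}\le\eta<\frac\sigma2,
\]
then with probability at least $1-4e^{-N}$,
\[
\hat T=T^*\quad\text{and}\quad\min_\pm\|\hat\bS\pm\bar\bS\|_F\le5\epsilon_n/\sigma .
\]
\end{theorem}
\begin{proof}
With the stated probability, $\|\hat C_k-C_k\|\le c_0\|C_k\|\sqrt{N/n}$ for both $k$ and an absolute $c_0$~\cite[Thm.~4.6.1]{vershynin}. The Davis--Kahan bound~\cite[Cor.~1]{yu} then gives $\|\hat v_{ki}-v_{ki}\|\le2^{3/2}c_0\sqrt{N/n}/g$ for suitable signs. With $c=8c_0$, we obtain $\sum_{k,i}\|\hat P_{ki}-P_{ki}\|_F^2\le\epsilon_n^2$. By Cauchy--Schwarz, $\|\hat M_T-M_T\|\le\epsilon_n$ for every $T$.

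By Theorem~\ref{T:alg}, the test statistic is at most $\epsilon_n$ for pairs in $T^*$ and at least $\sigma-\epsilon_n>\eta$ for all others. Hence $\hat T=T^*$. Moreover, $\|M_{T^*}\hat w\|_F\le2\epsilon_n$, so $\hat w$ is within $2\sqrt2\,\epsilon_n/\sigma$ of a unit vector in the kernel. The error in the projectors adds at most $\epsilon_n$. Since $\sigma\le\sqrt2$, the bound follows.
\end{proof}

The constant here does not depend on the sample, so the error decays as $1/\sqrt n$. In contrast, the bound in~\cite[Thm.~2]{navarro} is proportional to the constraint tolerance divided by the least singular value of a sample commutator matrix. Whenever the true GSOs satisfy the constraint, that singular value is at most a constant times the tolerance, so the bound does not tend to zero. We do not bound $g$ or $\sigma$ from below, and they may be very small.

\section{Illustrative examples}\label{S:examples}

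\noindent\textbf{Many weakly related graphs.}
Take $K\ge2$ complete graphs in which each pair is linked and shares $s$ weights, and no weight is used by three layers. For $|Q|=q$,
\[
p(Q)-q\tbinom N2=qN-s\big[\tbinom q2+q(K-q)\big].
\]
The binding case in~\eqref{E:main} is $q=K$, and the pattern is rigid exactly when $s\binom K2\ge KN-2$. About $2N/(K-1)$ shared weights per pair thus suffice, whereas an isolated pair needs $2N-2$. For $K=3$ and $s=N$, the triple is identifiable from its pattern although no pair is.

\medskip\noindent\textbf{One unchanged node.}
For two complete graphs that share only one row, \eqref{E:two} equals $N$. The requirement $|T^*|\ge2$ in Theorem~\ref{T:alg} cannot be weakened.

\medskip\noindent\textbf{Stars.}
Let $S$ be a generic GSO of a star, whose pattern is rigid, and let $i$ be a leaf. For $j\ne i$, the solution of $(S-S_{ii}I)u=e_j$ is supported on $\{i,j\}$. Hence $(S-S_{ii}I)^{-1}$ is a feasible GSO of a star centered at $i$, a fact known for arrowhead matrices~\cite{arrow}. The finite ambiguity in Theorem~\ref{T:min} is therefore real, and the condition on the complement in Theorem~\ref{T:unique}a cannot be dropped.

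\section{Conclusions}\label{S:concl}

For generic weights on connected graphs, a parameter count decides whether a pattern of sparsity and similarity identifies the graphs from stationary signals. When the pattern is rigid, the true graphs are also a most parsimonious explanation among all patterns.

Three questions remain open. 1) We have not classified the ties that lie between the two cases of Theorem~\ref{T:unique}. 2) We do not know whether the threshold $2N-1$ can be reached in polynomial time for arbitrary shared positions. 3) Unweighted graphs and adjacency matrices with zero diagonal are not covered. The latter need a substitute for Lemma~\ref{L:mono}, which fails for bipartite graphs because their spectrum is symmetric.

\appendices
\section{Proofs of Lemma~\ref{L:mono} and Claims~\ref{C:sparse} and~\ref{C:dense}}

\subsection{Proof of Lemma~\ref{L:mono}}

a) Base the loops at a tuple of diagonal matrices with simple spectra, and let $d_1,\dots,d_N$ be the diagonal of layer $k$. Vary only the weight $t$ of an edge $ab$ of $G_k$. Two eigenvalues become $\frac12(d_a+d_b)\pm\sqrt{\frac14(d_a-d_b)^2+t^2}$ and the others stay constant. A loop around one branch point transposes the two. The transpositions along the edges of a connected graph generate the symmetric group.

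b) The functions $u^\top P_{ki}u$, $i\in[N]$, are permuted transitively and sum to $\|u\|^2$. Hence none vanishes identically.

c) The permutations in question form a normal subgroup of the symmetric group. As $N\ge5$, it suffices to show that this subgroup is nontrivial. From a generic real tuple, vary only the given weight, so that layer $k$ is $S_k+tB$ and layer $l$ is constant. Suppose that no loop permutes the eigenvalues of layer $k$. They are then single valued and $O(1+|t|)$, so they equal $\lambda_{ki}+\beta_it$ with $\beta_i=v_{ki}^\top Bv_{ki}$. Comparing coefficients in $\tr(S_k+tB)^2$ gives $\sum_i\beta_i^2=\|B\|_F^2$. Thus $B$ is diagonal in the basis $(v_{ki})$. Since $B$ has rank at most two, some $v_{ki}$ is orthogonal to all its columns, contradicting b).\qed

\subsection{Proof of Claim~\ref{C:sparse}}

A \emph{merging sequence} of $G$ starts from the singletons and repeatedly unites two clusters joined by an edge of $G$, until one cluster remains. A merge of $U$ and $W$ is \emph{$H$-full} if all pairs in $U\times W$ are edges of $H$.

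\emph{Step 1: a dimension bound.} We show, for any graph $H$, that if a merging sequence has $r$ $H$-full merges, then the matrices in $\Sym_H$ commuting with a generic $S\in\Sym_G$ form a space of dimension at most $r+1$.

Pick an edge of $G$ for each merge. These form a spanning tree, with adjacency matrix $A$. Take $S=\mathrm{diag}(d)+\epsilon A$ with generic $d$, and let $X=\sum_mx_mP_m$, where $P_m$ is the projector of the eigenvalue near $d_m$. Let $J$ be the node set of the tree path between $i$ and $j$. Expanding the resolvent in $\epsilon$ and taking residues gives
\[
\lim_{\epsilon\to0}\frac{X_{ij}}{\epsilon^{|J|-1}}=\phi_J(x):=\sum_{m\in J}\frac{x_m}{\prod_{l\in J\setminus\{m\}}(d_m-d_l)} .
\]
For each non-full merge of $U$ and $W$, choose a non-edge of $H$ in $U\times W$. Its functional is nonzero at $x=1_U$, since as a function of $d$ this value has a pole at $d_m=d_l$ for $m\in J\cap U$ and $l\in J\cap W$. The functionals of earlier merges vanish at $1_U$, because $1_U$ is constant on their paths and divided differences annihilate constants. These $N-1-r$ functionals are therefore independent, and semicontinuity gives the bound.

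\emph{Step 2: two partitions.} By the hypothesis and Step~1, every merging sequence of $G$ has an $H$-full merge. Performing non-full merges as long as possible thus ends in a partition with at least two parts, the \emph{$G$-parts}. Call two $G$-parts \emph{joined} if an edge of $G$ connects them. All pairs between joined $G$-parts are edges of $H$. Define $H$-parts symmetrically.

Suppose that $i,j$ lie in different $G$-parts $U,U'$ and in different $H$-parts $W,W'$. Each of the following statements implies the next, and the last implies the first:
\begin{equation}\label{E:equiv}
U,U'\text{ joined};\quad ij\in H;\quad W,W'\text{ joined};\quad ij\in G .
\end{equation}

\emph{Step 3: their common coarsening.} Call the parts of the finest common coarsening \emph{blocks}. Suppose that there is only one block. Then some $H$-part $W_0$ meets two $G$-parts. Given an $H$-part $W\ne W_0$, take any $G$-part $U$ meeting $W$ and any $G$-part $U'\ne U$ meeting $W_0$. By~\eqref{E:equiv}, $W$ is joined to $W_0$ exactly when $U$ is joined to $U'$.

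Hence two $H$-parts other than $W_0$ have the same relation to $W_0$ if they meet a common $G$-part. The same holds if they meet two distinct $G$-parts that both meet $W_0$. Since there is one block, these two moves connect all $H$-parts other than $W_0$. So $W_0$ is joined to none of them or to all of them. In the first case $H$ is disconnected, and in the second the complement of $G$ is. There are therefore at least two blocks.

For $i,j$ in different blocks, the truth of~\eqref{E:equiv} is unchanged when either node moves within its $G$-part or its $H$-part. Thus, between two blocks, either all pairs are edges of both graphs or none is an edge of either.

\emph{Step 4: a sequence with one full merge.} Pick one node from each block. These nodes induce a subgraph $G_0$ of $G$ that is connected and has a connected complement. Call a node set of $G_0$ \emph{good} if it can be ordered so that the first two nodes are adjacent and every later node has both a neighbor and a non-neighbor before it.

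Let $U$ be a largest good set and suppose that it misses some node of $G_0$. Each outside node is adjacent to all of $U$ or to none of it. The second kind exists because the complement is connected. As $G_0$ is connected, some edge $yy'$ joins nodes of the two kinds. Starting from this edge shows that $U\cup\{y,y'\}$ is good, a contradiction. Hence $G_0$ itself is good.

Merge the nodes of $G_0$ in this order, and then all other nodes one at a time. Each of the latter has a neighbor in $G$, and a non-neighbor in $G\cup H$, among the representatives of the other blocks. Only the first merge is $(G\cup H)$-full, so Step~1 completes the proof.\qed

\subsection{Proof of Claim~\ref{C:dense}}

For $V\in SO(N)$, let $P_1,\dots,P_N$ be the projectors onto its columns and let $\A_V$ be their span. We consider only those $V$ for which $\A_V$ meets both $\cL$ and $\cL'$ trivially. They form a dense open set that includes eigenbases of $S_1$ and $S_2$. Identify $\Sym/\A_V$ with $\mathbb R^{\binom N2}$ through the off-diagonal entries in the basis $V$. Let $L$ and $L'$ be the images of $\cL$ and $\cL'$, both of codimension $s-N\ge N-1$. We must show that $L=L'$. By continuity, it suffices to do so for generic $V$.

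Fix $\Delta\in\cL$ with image $\delta\in L$. Write $[\cdot]$ for classes modulo $L'$, let $e_{ij}$ be the coordinate vectors, and put
\[
u_{ij}=\delta_{ij}[e_{ij}],\qquad w(J)=\sum_{\{i,j\}\subseteq J}u_{ij}\quad(J\subseteq[N]).
\]
Abbreviate $w_m=w(\{1,\dots,m\})$.

\emph{Step 1: the vectors $w_2,\dots,w_N$ are dependent.} By $(\ast)$, the elements of $\M'$ that commute with $(S,S+\epsilon\Delta)$ form a space of dimension at least two on an open subset of $\M$. This is a polynomial condition, so it holds on all of $\M$.

Take $S=\sum_i\lambda_iP_i$ with distinct $\lambda_i$, and let $P_i(\epsilon)$ be the projectors of $S+\epsilon\Delta$. Write the commuting pairs as
\[
X_1=\sum_i(x_i-\epsilon y_i)P_i,\qquad X_2=\sum_ix_iP_i(\epsilon).
\]
As $\epsilon\to0$, the matrix $(X_2-X_1)/\epsilon$ converges, in the basis $V$, to the matrix with diagonal $y$ and off-diagonal entries $\delta_{ij}(x_i-x_j)/(\lambda_i-\lambda_j)$. By semicontinuity, this limit lies in $\cL'$ for a space of $(x,y)$ of dimension at least two. There $x$ determines $y$, because $\A_V\cap\cL'=0$. Hence some nonconstant $x$ satisfies
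\[
\sum_{i<j}\frac{x_i-x_j}{\lambda_i-\lambda_j}\,u_{ij}=0 .
\]
Now take $\lambda_j=t^j$, normalize $x_1=0$, and write $x_j=t^j\xi_j$. As $t\to\infty$, the left side converges, as a linear function of $(\xi_2,\dots,\xi_N)$, to $\sum_{j\ge2}\xi_j(w_j-w_{j-1})$ with $w_1=0$. The limit still has a nonzero kernel, which proves the assertion.

\emph{Step 2: locating the dependence.} Choose $(V,\Delta)$ generic in the connected analytic manifold $SO(N)\times\cL$. Each subfamily of $(w_m)$ then has its generic rank under every reordering of the columns of $V$. (A column sign can be changed to remain in $SO(N)$.) Also, $\Delta$ is not scalar, so every $\delta_{ij}$ is nonzero. The $u_{ij}$ therefore span a space of dimension at least $N-1$.

Let $\cC\subseteq\{2,\dots,N\}$ index a minimal dependent subfamily. It does so under every ordering. Exchanging columns $m$ and $m+1$ changes only $w_m$, and the span of a minimal dependent family is generated by all but any one of its members. This span is thus the same for every ordering. It has dimension at most $N-2$ and contains $w(J)$ whenever $|J|\in\cC$.

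For $2\le m\le N-2$, the inclusion matrix of pairs against $m$-subsets has rank $\binom N2$~\cite{gottlieb}. The vectors $w(J)$ with $|J|=m$ then span all the $u_{ij}$, so such an $m$ cannot lie in $\cC$. We conclude that
\begin{equation}\label{E:circuit}
\text{every minimal dependent set lies in }\{N-1,N\}.
\end{equation}

\emph{Step 3: excluding $L\ne L'$.} Suppose that $L\ne L'$, so that $w_N=[\delta]\ne0$ for generic $\delta\in L$. Let $\pi_i$ be the coordinate projection onto the pairs containing $i$. Then $\sum_i\pi_i$ is twice the identity, and
\[
w([N]\setminus\{i\})=[\delta]-[\pi_i\delta].
\]
These $N$ vectors sum to $(N-2)[\delta]\neq0$. They are the values of $w_{N-1}$ under the various orderings, so all of them are nonzero. By Step~1 and~\eqref{E:circuit}, they are parallel to $[\delta]$.

It follows that $\pi_iL\subseteq L+L'$. By $(\ast)$, the whole argument applies with $L$ and $L'$ exchanged. Hence $L+L'$ is invariant under each $\pi_i$, and under the projections $\pi_i\pi_j$ onto single coordinates. As $\delta$ has no zero entry, $L+L'$ is the whole space.

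The linear map $\delta\mapsto[\delta]$ on $L$ therefore has rank at least two. A linear map that is pointwise parallel to such a map is a constant multiple of it. So there are constants $c_i$, and symmetrically $c_i'$, with
\[
(\pi_i-c_i)L\subseteq L',\qquad(\pi_i-c_i')L'\subseteq L .
\]
They satisfy $\sum_ic_i=\sum_ic_i'=2$. None equals $1$, because $w([N]\setminus\{i\})\ne0$. The average of $c_i+c_j'$ over $i\ne j$ is $4/N<1$, so we can fix $i\ne j$ with $c_i+c_j'\ne1$.

The diagonal operator $(\pi_j-c_j')(\pi_i-c_i)$ preserves $L$. Its entry at $\{i,j\}$ differs from each other entry by $1-c_i$, $1-c_j'$, or $1-c_i-c_j'$, all nonzero. Since $\delta_{ij}\ne0$, we get $e_{ij}\in L$. Then $(1-c_i)e_{ij}\in L'$, so $u_{ij}=0$. This makes $w_2$ vanish under some ordering, contradicting~\eqref{E:circuit}.\qed

\section{Combinatorial Laplacians}

Let patterns refer only to off-diagonal positions, with the diagonal fixed by zero row sums. Regard the GSOs as operators on $1_{[N]}^\perp$, let $I$ be the identity of that space, and assume $N\ge6$. Then Theorem~\ref{T:count} holds with $\binom{N-1}2$ in place of $\binom N2$, and Theorem~\ref{T:alg} holds as stated. If some $G_k$ is not complete, then $\bI\notin\M$, and Theorems~\ref{T:min} and~\ref{T:unique}a hold with rigidity defined by $\dim(\A\cap\M)=1$.

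In the proofs, the dimension $2$ in~\eqref{E:compare} and in the derivation of $(\ast)$ becomes $1$. Lemma~\ref{L:mono}b applies to every nonconstant $u$, and we use $u=e_a-e_b$ in Lemma~\ref{L:dich} and to show that $H$ is connected. The diagonal case in Theorem~\ref{T:alg} does not arise. Two steps need new arguments.

\emph{Lemma~\ref{L:mono}a.} Restrict to a spanning tree and use induction from $N=2$. Let $t$ be the weight of a pendant edge. At $t=0$ the eigenvalues are $0$ and those of the smaller tree, and loops realize all permutations of the latter. Suppose that all loops fix the branch through $0$. As in the proof of part c), it is then linear in $t$. Its slope at $t=0$ is $N/(N-1)$. Its slope at infinity is an eigenvalue of the Laplacian of one edge, namely $0$ or $2$. These differ for $N\ge3$. The group is therefore transitive, and hence is the full symmetric group.

\emph{Step 1 of Claim~\ref{C:sparse}.} The bound becomes $r$. Give the tree edge of the $j$-th merge the weight $\epsilon^j$. As $\epsilon\to0$, the span of the top $j$ eigenvectors converges to the span of the first $j$ edge incidence vectors. The limiting eigenvectors are thus proportional to $1_U/|U|-1_W/|W|$, one for each merge. The Laplacians diagonal in this basis are those whose weights are constant on each $U\times W$. Every non-full merge forces its constant to vanish, which leaves $r$ free constants.

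\end{document}
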